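# How far can a while-alive regression coefficient be from the marginal treatment effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

While-alive regression summarizes a treatment effect by a covariate-conditional ratio θ of event rates per unit of time alive. Even under randomization, θ differs from the marginal ratio Θ, and the possible size of the difference appears to be unknown. We derive sharp bounds that hold for every baseline and every distribution of covariates or frailties. When death is the only weighted event and the coefficient may vary freely with the truncation time, Θ lies between θ/(1+θ) and 1+θ for 1/8 ≤ θ ≤ 8, so the effect can reverse. When the coefficient is constant over truncation times, the effect never reverses, and log Θ/log θ lies between 0 and a universal constant, 1.067…, which is best possible. The proof rests on an existence theorem for models with proportional average hazards. For composite endpoints, θ alone places no restriction on Θ. We give the sharp range in terms of the effect on mortality and of how much the share of the loss due to death varies across patients.

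## 1 Introduction

Trials in chronic disease often record recurrent events together with death. The exposure-weighted while-alive loss rate summarizes these outcomes by dividing the expected weighted number of events by the restricted mean survival time (Mao, 2023; Wei et al., 2023). When only death receives weight, it reduces to the average hazard (Uno and Horiguchi, 2023). Uno et al. (2024) proposed a regression model for the average hazard at one truncation time. Fang, Uno and Li (2025) extended it to composite endpoints and to all truncation times simultaneously. They also observed that averaging over a gamma frailty can turn a constant conditional effect into a time-varying marginal one. This raises a general question: what does the treatment coefficient in their model imply about the effect in the whole trial population?

It has long been known that conditional and marginal rate ratios can differ without confounding. Greenland (1996) showed this by example for person-time rates; see also Sjölander et al. (2016). For the odds ratio, marginalization always attenuates the effect (Neuhaus and Jewell, 1993), whereas marginal hazards can cross under conditional proportional hazards (see Aalen et al., 2015). For the average hazard, Qian et al. (2025) recommended standardization in place of pooling stratum-specific ratios, and Meng et al. (2026, Remarks 2.2 and 2.3) noted that the measure respects stochastic order but is not collapsible. Meng et al. (2026) and Fang, Zhao and Li (2026) developed doubly robust estimators of the marginal rates. To our knowledge, earlier work has not determined how far apart the conditional and marginal while-alive ratios can be.

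In this paper, we determine this range. The answer depends on how the coefficient behaves across truncation times, which is the feature introduced by Fang, Uno and Li (2025). We first treat death alone, giving the range at one truncation time (Theorem 1), an existence theorem for proportional models (Theorem 2), and the range under a constant coefficient (Theorem 3). We then treat composite endpoints (Theorem 4). All proofs are in the Appendix.

## 2 Motivating examples

In both examples, death is the only event, the truncation time is 1, and treatment halves the average hazard in each of two strata.

In the first example, 90% of patients survive under either treatment. Among the other 10%, two thirds of controls die at time 0 and the rest survive, whereas all treated patients die at time 1. The average hazards in this stratum are 2 under control and 1 under treatment. The marginal average hazards are 1/14 and 1/10. A conditional ratio of 0.5 has become a marginal ratio of 1.4.

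In the second example, the strata have equal size. In the first stratum, 1/4 of controls and 1/7 of treated patients die at time 0, and the rest survive. In the second, all controls and half of the treated patients die at time 1, and the rest survive. Treatment now halves the conditional average hazard at every truncation time. The marginal average hazards are 5/7 and 9/26, with ratio 63/130 ≈ 0.485. Marginalization has strengthened the effect.

We shall see that the first ratio cannot be pushed above 1.5, and the second cannot be pushed below 0.476.

## 3 Methods

### 3.1 Conditional and marginal while-alive ratios

Let $A\in\{0,1\}$ be the treatment and $Z$ a baseline variable independent of $A$. The variable $Z$ is arbitrary and may include unobserved frailties. Let $D\in[0,\infty]$ be the time of death, and let
$$
\mathcal L(s)=\sum_j w_jN_j(D\wedge s)+w_D\,\mathbb I(D\le s)
$$
be the cumulative loss, where $N_j$ counts recurrent events of type $j$ and the weights are nonnegative. Write $F_a(s\mid Z)=1-S_a(s\mid Z)=P(D\le s\mid A=a,Z)$, and assume $F_a(0\mid Z)<1$. The restricted mean survival time, average hazard and while-alive loss rate are
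$$
R_a(s\mid Z)=\int_0^sS_a(r\mid Z)\,dr,\qquad h_a=\frac{F_a}{R_a},\qquad l_a(s\mid Z)=\frac{E\{\mathcal L(s)\mid A=a,Z\}}{R_a(s\mid Z)}.
$$
We consider the model
$$
l_1(s\mid Z)=e^{\beta(s)}\,l_0(s\mid Z),\tag{1}
$$
with $l_0$ unrestricted. It contains the log-link model of Fang, Uno and Li (2025) without treatment–covariate interactions.

Fix a truncation time $t$, and assume that the marginal rates
$$
\bar l_a=\frac{E\{\mathcal L(t)\mid A=a\}}{E(D\wedge t\mid A=a)}
$$
are positive and finite. We compare
$$
\theta=e^{\beta(t)}\qquad\text{with}\qquad\Theta=\bar l_1/\bar l_0 .
$$
These are population quantities, so censoring plays no role. In the rest of Section 3, death is the only weighted event and $l_a=h_a$.

### 3.2 A time-varying coefficient

For $K,Q\ge1$, $\Gamma\in[1,\infty]$ and $\theta>0$, define
$$
B(K,Q)=\left(\frac{1+\sqrt{KQ}}{\sqrt K+\sqrt Q}\right)^2,\qquad
C_\Gamma(\theta)=\max_{0\le y\le\Gamma\wedge\theta}B\left\{\frac\Gamma y,\ \Big(1+\frac1\theta\Big)(1+y)\right\},
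$$
with $B(\infty,Q)=Q$. Only $\Gamma=1$ is needed until Section 4.

**Theorem 1.** *Suppose that death is the only weighted event and that (1) holds at $s=t$. Then*
$$
\theta/C_1(1/\theta)\le\Theta\le\theta\,C_1(\theta),
$$
*and neither bound can be improved for any $\theta$. For $1/8\le\theta\le8$, the bounds are*
$$
\frac{\theta}{1+\theta}\le\Theta\le1+\theta .\tag{2}
$$

The proof is in Appendix A.2. A treatment with no effect on the average hazard at $t$ in any stratum can therefore nearly double or halve the marginal average hazard, but can do no more.

**Remark 1.** The bounds (2) remain sharp within the full model $\log h_a(s\mid Z)=\beta_0(s)+\beta(s)a+\gamma Z$, $0<s\le t$, with binary $Z$ (Appendix A.3). Some restriction on $\theta$ is needed in (2): for $\theta\ge1$ we have $C_1(\theta)\ge B(3,4/3)=27/25$, which exceeds $1+1/\theta$ when $\theta>12.5$.

### 3.3 Existence of proportional models

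Call a function $h$ on $(0,t]$ *admissible* if it is the average hazard curve of some distribution. Its reciprocal is the mean time to failure under age replacement, which is known to determine the distribution (Asha and Nair, 2010; see Khan et al., 2021, for this literature). A constant multiple of a hazard function is again a hazard function, but a multiple of an admissible curve need not be admissible.

**Theorem 2.**

*(a) If $h$ is admissible with distribution function $F$, then $ch$ is admissible for every $0<c<1$. Its distribution function satisfies $cF\le F_c\le F$ on $(0,t]$.*

*(b) If $h\not\equiv0$, then $ch$ is admissible for every $c>0$ if and only if $h>0$ and $1/h$ is nondecreasing and concave.*

The proof is in Appendix A.3. Part (a) shows that proportional average hazards force the survival curves to be ordered. It also provides a path of genuine distributions between the two arms, which we use below. Part (b) identifies the baselines that allow an unbounded multiplicative frailty. It is an analogue of the existence condition of Oakes and Dasu (1990) for proportional mean residual life.

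### 3.4 A time-constant coefficient

Let $T(y)=(1-\sqrt y)/(1+\sqrt y)$, and define
$$
\kappa=\sup_{0<p<1,\ 0\le v\le1}\ p\,\big\{1-v^{1/(1-p)}\big\}\ T\left\{\frac{p(1-pv)}{1-p}\right\}.\tag{3}
$$

**Theorem 3.** *Suppose that death is the only weighted event and that (1) holds with $\beta(s)=\log\theta\ne0$ for all $0<s\le t$. Then*
$$
0\le\frac{\log\Theta}{\log\theta}\le1+\kappa,\qquad\text{where } 0.0674<\kappa<0.068 .
$$
*The constants $0$ and $1+\kappa$ are best possible. If also $h_0(s\mid Z)=W(Z)h_*(s)$ for some nonnegative functions $W$ and $h_*$, the upper bound improves to $1$.*

The proof is in Appendices A.4–A.6. If $\beta\equiv0$, the two arms have the same conditional distributions on $[0,t]$, and $\Theta=1$. The last assertion of the theorem shows that a frailty acting multiplicatively on the average hazard can only attenuate the effect, whatever its distribution and whatever the baseline.

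**Remark 2.** The instantaneous hazard ratio has no such property. Let half of the patients never die, and let the others have constant hazard $\theta^a\lambda$, with $\theta<1$. Both the conditional hazards and the conditional average hazards are proportional. As $\lambda\to\infty$, the marginal hazard ratio at $t$, which is $\theta(1+e^{\lambda t})/(1+e^{\theta\lambda t})$, tends to infinity. In contrast, $\Theta\to1$.

## 4 Extension to composite endpoints

Now suppose that some recurrent event has positive weight. The discrepancy between $\theta$ and $\Theta$ arises because treatment redistributes time alive among the strata, so it is governed by the effect on mortality. We describe that effect by
$$
h_1(s\mid Z)=e^{\beta_D(s)}h_0(s\mid Z),\qquad\theta_D=e^{\beta_D(t)}.\tag{4}
$$
We say that the loss has *spread at most* $\Gamma$ if $l_0(t\mid Z)=\psi(Z)h_0(t\mid Z)$ for a positive function $\psi$ with $\sup\psi/\inf\psi\le\Gamma$. When $w_D>0$, this means that the share of the expected loss due to death differs between strata by a factor of at most $\Gamma$. The value $\Gamma=\infty$ stands for no restriction.

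**Theorem 4.** *Suppose that (1) and (4) hold at $s=t$, and that the loss has spread at most $\Gamma$.*

*(a) We have*
$$
1/C_\Gamma(1/\theta_D)\le\Theta/\theta\le C_\Gamma(\theta_D).
$$
*Both bounds are sharp for all $\theta$, $\theta_D$ and $\Gamma$. In particular, $C_\infty(\theta_D)=C_\infty(1/\theta_D)=(1+\theta_D)^2/\theta_D$.*

*(b) If (4) holds on $(0,t]$ with $b_-\le\beta_D(s)\le b_+$, where $b_-\le0\le b_+$, then $|\log(\Theta/\theta)|\le b_+-b_-$.*

*(c) If (4) holds on $(0,t]$ with a constant $\beta_D\ne0$, then*
$$
-1\le\frac{\log(\Theta/\theta)}{\beta_D}\le\min\left\{1,\ \kappa+\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\right\}.
$$
*For $\Gamma=\infty$, both bounds are sharp for all $\theta$ and $\beta_D$.*

*The sharpness statements hold even if (1) is required on all of $(0,t]$ with a constant coefficient.*

The proof is in Appendices A.2 and A.7. Since $\beta_D$ can be arbitrarily large, a constant composite coefficient does not by itself bound $\Theta$ away from zero or infinity. With a constant mortality coefficient and unrestricted spread, a nonzero composite effect is protected against reversal exactly when $|\beta(t)|\ge|\beta_D|$.

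## 5 Practical considerations

Table 1 shows how much the shape of the coefficient curve matters when death is the only weighted event.

**Table 1.** Bounds on $\Theta$, rounded outward.

| $\theta$ | Unrestricted $\beta(\cdot)$ | Constant $\beta$ | Constant $\beta$, multiplicative $Z$ |
|---|---|---|---|
| 0.50 | [0.333, 1.50] | [0.476, 1] | [0.50, 1] |
| 0.75 | [0.428, 1.75] | [0.735, 1] | [0.75, 1] |
| 0.90 | [0.473, 1.90] | [0.893, 1] | [0.90, 1] |
| 1.00 | [0.500, 2.00] | 1 | 1 |

Exact constancy is not needed to preserve the sign. The proof of Theorem 4(b) also applies to death alone. It shows that the effect cannot reverse if $\beta(s)$ lies between $0$ and $\beta(t)$ for all $s\le t$, as it does for a delayed or steadily growing benefit.

For a composite endpoint, we suggest refitting the model with all weight on death and reporting $\beta_D(\cdot)$ alongside $\beta(\cdot)$. For example, Fang, Uno and Li (2025) estimate a three-year coefficient of $-0.293$ in a subgroup of the HF-ACTION trial. Taking that value and model at face value, Theorem 4(b) excludes a marginal ratio above 1 whenever (4) holds with $-0.293\le\beta_D(s)\le0$ over the three years. The whole mortality curve matters here: knowing only that $\beta_D(t)=0$ leaves $\Theta$ anywhere between $\theta/4$ and $4\theta$.

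## 6 Discussion

A while-alive regression coefficient at one truncation time restricts the marginal effect only loosely. Imposing the model at all truncation times adds considerable information, because the average hazard curve determines the time spent alive. For death alone, a constant coefficient rules out reversal and limits amplification on the log scale to less than 6.8%. Since $Z$ is arbitrary, the bounds also apply to rates standardized to any target population, and to the comparison of cluster-specific with marginal effects.

Several limitations should be noted. The bounds concern estimands, so sampling error must be added when estimates are substituted. The extremal distributions involve strata with very high mortality, and typical discrepancies may be much smaller. The constant $1+\kappa$ is the best one valid for all $\theta$ and is approached as $\theta\to1$; we do not claim that it is optimal for each fixed $\theta$. Nor do we claim that the upper bound in Theorem 4(c) is sharp for $1<\Gamma<\infty$.

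## Appendix

Throughout, time is rescaled so that $t=1$, and the conditioning on $Z$ is often suppressed.

### A.1 Preliminary results

Put $\xi=l_0(1\mid Z)$ and $q=R_0(1\mid Z)/R_1(1\mid Z)$. Let $E^*$ denote expectation after reweighting the law of $Z$ in proportion to $R_1(1\mid Z)$. By (1), $\bar l_1=\theta E^*\xi$ and $\bar l_0=E^*(\xi q)/E^*q$. Hence
$$
\frac\Theta\theta=\frac{E^*\xi\ E^*q}{E^*(\xi q)}.\tag{A1}
$$

**Lemma 1.** *If a distribution has $h(1)=k$, then*
$$
\frac1{1+k}\le R(1)\le\frac1{\max(1,k)}.
$$
*Every value strictly between the bounds is attained by a distribution with $h(1)=k$ whose hazard is continuous and positive on $[0,1]$.*

*Proof.* Write $R=R(1)$ and $p=F(1)=kR$. The bounds restate $1-p\le R\le1$ and $p\le1$. If they are strict, then $0<p<1$ and $(R-1+p)/p\in(0,1)$. Choose a distribution function $G$ on $[0,1]$ with this mean and with density proportional to an exponential function, and set $F=pG$ on $[0,1]$. ∎

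The next lemma is a standard reduction to two points. Expressions of the form of $B$ and $T$ occur in Birkhoff's (1957) contraction theorem and in bounds for unmeasured confounding (Lee, 2011).

**Lemma 2.** *Let $\xi\ge0$ have a finite positive mean, and let $q$ be bounded. Then*
$$
Eq-\frac{E(\xi q)}{E\xi}\le\sup\,(q_1-q_2)\,T(\xi_1/\xi_2),\tag{A2}
$$
*and, if $q>0$,*
$$
\frac{E\xi\,Eq}{E(\xi q)}\le\sup B(\xi_2/\xi_1,\ q_1/q_2).\tag{A3}
$$
*The suprema are over pairs of values $(\xi_1,q_1)$, $(\xi_2,q_2)$ of $(\xi,q)$ with $\xi_1<\xi_2$ and $q_1>q_2$. They are read as $0$ and $1$, respectively, if there is no such pair. Each term with $\xi_1>0$ is attained by a law on the two corresponding points.*

*Proof.* Let $\mu$ be the law of $(\xi,q)$ and let $\lambda=E\xi$. For $\xi_1<\lambda<\xi_2$, there is a unique law on the two points under which $\xi$ has mean $\lambda$. Mixing these laws with respect to $(\xi_2-\xi_1)\,d\mu\otimes d\mu/E(\xi-\lambda)_+$ gives the restriction of $\mu$ to $\{\xi\ne\lambda\}$, if that restriction is nonzero. The rest of $\mu$ is a mixture of point masses with $\xi=\lambda$.

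With $\lambda$ fixed, both inequalities are linear in the law once denominators are cleared. It therefore suffices to treat two points with weights in the ratio $1:\omega$. The left sides of (A2) and (A3) are then
$$
\frac{\omega(\xi_2-\xi_1)(q_1-q_2)}{(1+\omega)(\xi_1+\omega\xi_2)}
\qquad\text{and}\qquad
1+\frac{\omega(\xi_2-\xi_1)(q_1-q_2)}{(1+\omega)(\xi_1q_1+\omega\xi_2q_2)}.
$$
There is nothing to prove if $q_1\le q_2$. Otherwise, apply $(1+\omega)(u+\omega v)\ge\omega(\sqrt u+\sqrt v)^2$, which is an equality at $\omega=\sqrt{u/v}$. For (A3), note that $B(K,Q)=1+(K-1)(Q-1)/(\sqrt K+\sqrt Q)^2$. ∎

The function $B$ is nondecreasing in each argument on $[1,\infty]\times[1,\infty)$.

### A.2 Proof of Theorem 1 and Theorem 4(a)

Death alone corresponds to $\Gamma=1$ and $\theta_D=\theta$. Exchanging the arms preserves the spread and inverts $\theta$, $\theta_D$ and $\Theta$. It is therefore enough to treat the upper bounds.

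**The bound.** Consider two strata with $\xi_1<\xi_2$, and let $k_j$ be the value of $h_0(1\mid Z)$ in stratum $j$. Put $u=\min(1,k_1)$ and $v=\min\{1,1/(\theta_Dk_2)\}$. By Lemma 1,
$$
\frac{q_1}{q_2}\le\frac{(1+\theta_Dk_1)(1+k_2)}{\max(1,k_1)\max(1,\theta_Dk_2)}
\le\frac{(1+\theta_Du)(1+\theta_Dv)}{\theta_D}
\le\Big(1+\frac1{\theta_D}\Big)(1+\theta_Duv).
$$
The last step holds because the difference between its two sides is $(1-u)(1-v)$.

Set $y=\theta_Duv$, so that $y\le\theta_D$. If $\Gamma<\infty$, then $k_2>0$ and $y\le k_1/k_2\le\Gamma\xi_1/\xi_2$. Thus $y\le\Gamma$ and $\xi_2/\xi_1\le\Gamma/y$. These two inequalities are trivial if $\Gamma=\infty$. Now (A1) and (A3) give $\Theta/\theta\le C_\Gamma(\theta_D)$.

**Sharpness.** Let $\Gamma<\infty$, and fix $0<y<\Gamma\wedge\theta_D$. Take two strata with $k_1=y/\theta_D$ and $k_2=1/\theta_D$. By Lemma 1, there are continuous positive hazards $\lambda_{aj}$ with average hazards $\theta_D^ak_j$ at time 1, such that $q_1$ is arbitrarily close to $1+y$ and $q_2$ is arbitrarily close to $(1+1/\theta_D)^{-1}$.

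For death alone, $\xi_2/\xi_1=1/y$. For a composite endpoint with, say, $w_1>0$, put $(\xi_1,\xi_2)=(Ny,N\Gamma)$. Generate type 1 events, until death, from an independent Poisson process with intensity
$$
\{\theta^a\xi_j-w_D\lambda_{aj}(s)\}/w_1,\tag{A4}
$$
and generate no other recurrent events. The intensity is nonnegative for large $N$, and it gives $l_a(s\mid j)=\theta^a\xi_j$ for every $s\le1$.

In either case, choose the stratum probabilities so that the weights under $E^*$ attain equality in Lemma 2. Then $\Theta/\theta$ is arbitrarily close to $B\{\Gamma/y,(1+1/\theta_D)(1+y)\}$. Taking the supremum over $y$ proves sharpness, and letting $\Gamma\to\infty$ covers the unrestricted case.

**The closed form.** We show that $C_1(\theta)=g$ for $\theta\le8$, where $g=1+1/\theta\ge9/8$. Substitute $y=\sigma^2/(1-\sigma^2)$, with $0\le\sigma<1$. The function being maximized becomes
$$
\frac{(1-\sigma^2)(\sigma+\sqrt g)^2}{(1-\sigma^2+\sigma\sqrt g)^2},
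$$
which equals $g$ at $\sigma=0$. Expanding, $g$ times the denominator minus the numerator is $\sigma P(\sigma)$, where
$$
P(\sigma)=2\sqrt g\,(g-1)(1-\sigma^2)+(g^2-g-1)\sigma+(g+1)\sigma^3 .
$$
This expression increases with $g\ge1$. For $g\ge9/8$ and $0\le\sigma\le1$,
$$
P(\sigma)\ge0.265(1-\sigma^2)-0.86\sigma+2.125\sigma^3\ge(\sigma-0.41)^2(2.125\sigma+1.4775)\ge0 .
$$
The two middle expressions differ by $0.01663225-0.0056625\,\sigma$. This proves (2). ∎

### A.3 Proof of Theorem 2 and Remark 1

We use variation of constants in the following form. Suppose that $u$ is locally absolutely continuous on $(0,1]$ with $u(0+)=0$, and that $u'+gu=f\ge0$ almost everywhere, with $g\ge0$ locally bounded. Then
$$
u(s)=\int_0^sf(r)\exp\Big(-\int_r^sg\Big)dr.\tag{A5}
$$
To see this, solve the equation from $\epsilon>0$ and let $\epsilon\downarrow0$.

Define
$$
R_c(s)=\int_0^s\exp\Big(-c\int_r^sh\Big)dr,\qquad F_c=chR_c .
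$$
Here the subscript $c$ denotes a multiplier rather than an arm. Any distribution with average hazard $ch$ has a restricted mean satisfying $R'=1-chR$. By (A5), it must have restricted mean $R_c$ and distribution function $F_c$. Conversely, $R_c'=1-F_c$ and $R_c>0$. Thus $ch$ is admissible exactly when $F_c$ is right-continuous, nondecreasing and at most 1.

**A change of clock.** Let $h$ be admissible, with associated functions $F$, $S$ and $R$. If $F=0$ on $(0,1)$, then $F_c=cF$ and part (a) is immediate; in that case we set $\rho_0\equiv0$ below.

Otherwise, let $s_0=\inf\{s:F(s)>0\}<1$. The map $x(s)=-\int_s^1h$ is increasing and locally bi-Lipschitz from $(s_0,1]$ onto an interval $(x_0,0]$, with $x_0\ge-\infty$. Denote its inverse by $s(x)$. Define the survival odds
$$
o(x)=\frac{S\{s(x)\}}{F\{s(x)\}}\quad(x>x_0),\qquad o(x)=\infty\quad(x\le x_0).
$$
This function is nonnegative and nonincreasing. Moreover, $d\log R/dx=S/(hR)=o$, so $R$ is log-concave on the new clock. Put
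$$
\rho_x(y)=\exp\Big\{-\int_0^yo(x-u)\,du\Big\}.
$$
Then $\rho_x(y)$ lies in $[0,1]$ and is nondecreasing in $x$. It equals $R\{s(x-y)\}/R\{s(x)\}$ for $y<x-x_0$, and it vanishes for $y>x-x_0$. The substitution $y=\int_r^sh$ gives, for $s>s_0$ and $c\ge0$,
$$
\frac1{R(s)}\int_0^sF(r)\exp\Big(-c\int_r^sh\Big)dr=\int_0^\infty e^{-cy}\rho_{x(s)}(y)\,dy.\tag{A6}
$$

**Part (a).** The difference $u=R_c-R$ satisfies $u'+chu=(1-c)F$. By (A5) and (A6),
$$
\frac{R_c(s)}{R(s)}=1+(1-c)\int_0^\infty e^{-cy}\rho_{x(s)}(y)\,dy\qquad(s>s_0),\tag{A7}
$$
and the ratio is 1 for $s\le s_0$. Hence $R_c/R$ is nondecreasing and lies in $[1,1/c]$. It is also continuous. Therefore $F_c=c(R_c/R)F$ is right-continuous, nondecreasing and between $cF$ and $F$.

**Part (b).** Suppose that every $ch$ is admissible. Since $h\not\equiv0$, we have $h(1)>0$. If $h(s)=0$ for some $s$, then $cs=cR_c(s)\le cR_c(1)\le1/h(1)$ for every $c$, which is impossible. Thus $h>0$.

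Lemma 1, rescaled to truncation time $s$, gives $F_c(s)\ge csh(s)/\{1+csh(s)\}$, so $F_c(s)\to1$ as $c\to\infty$. Consequently, $1/h$ is the pointwise limit of the functions $cR_c=F_c/h$. Each of these is nondecreasing and concave, and so is the limit.

Conversely, let $m=1/h$ be positive, nondecreasing and concave. Use the clock $x(s)$ with $s_0=0$, and let $\tilde o(x)=m'\{s(x)\}$, extended by $\infty$ for $x\le x_0$. Then $d\log m/dx=\tilde o$, and $\tilde o$ is nonnegative and nonincreasing. The same substitution gives
$$
F_c(s)=\int_0^\infty ce^{-cy}\exp\Big\{-\int_0^y\tilde o\big(x(s)-u\big)\,du\Big\}dy .
$$
This is nondecreasing in $s$ and at most 1. It is continuous because $h$ and $R_c$ are. ∎

**Remark 1.** Keep stratum 2 from the sharpness construction in Appendix A.2. In that stratum, the ratio of the treated to the control probability of death by time 1 is $\theta/q_2$, which is arbitrarily close to $1+\theta$. Give stratum 1 the curves $c\,h_a(s\mid2)$, which are admissible by part (a). The log-linear model then holds at all truncation times.

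Let $c\to0$, and then let the probability of stratum 2 tend to zero. Both marginal restricted means tend to 1, and $\Theta\to\theta/q_2$. Exchanging the arms gives the lower bound. ∎

### A.4 The elasticity of the restricted mean

For an admissible $h$, write $k=h(1)$, $p=F(1)$ and $\rho=\rho_0$. Define
$$
\alpha(h)=\int_0^\infty e^{-y}\rho(y)\,dy\in[0,1].
$$
The function $c\mapsto R_c(1)$ is smooth for $c>0$. Differentiating (A7) at $c=1$, and applying the result with $ch$ in place of $h$, gives
$$
\frac{\partial R_c(1)}{\partial\log c}=-\alpha(ch)R_c(1),\qquad
\frac{\partial F_c(1)}{\partial\log c}=\{1-\alpha(ch)\}F_c(1),\qquad0<c\le1.\tag{A8}
$$

**Lemma 3.** *Let $h$ be admissible, and write $\alpha=\alpha(h)$.*

1. *If $k=0$, then $\alpha=0$. Otherwise, $1-1/k\le\alpha\le1-e^{-k}$.*
2. *If $0<p<1$, there is $v\in[0,1]$ such that $k=p(1-pv)/(1-p)$ and $\alpha\le p\{1-v^{1/(1-p)}\}$. For every such $p$ and $v$, some distribution attains equality.*
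3. *If $0<c<1$, then $\alpha(ch)\le\alpha(h)$.*

*Proof.* Write $R=R(1)$. Equation (A6) with $c=0$ gives
$$
I:=\int_0^\infty\rho(y)\,dy=\frac{1-R}R\le\frac pR=k .
$$

For the first assertion, $0\le\rho\le1$ and $I\le k$ imply $\alpha\le\int_0^ke^{-y}dy=1-e^{-k}$. Next, put $\phi(s)=\exp(-\int_s^1h)$. We have $R=\int_0^1\phi$, and (A6) with $c=1$ gives $\alpha R=\int_0^1F\phi$. Since $S$ is nonincreasing and $\phi$ is nondecreasing, Chebyshev's integral inequality yields
$$
(1-\alpha)R=\int_0^1S\phi\le\int_0^1S\int_0^1\phi=R^2 .
$$
Thus $\alpha\ge1-R\ge1-1/k$.

For the second assertion, let $b=(1-p)/p$. Since $o\ge b$, we have $\rho(y)\le e^{-by}$. Therefore $v=1-bI$ lies in $[0,1]$, and $k=p(1+I)=p(1-pv)/(1-p)$. The function
$$
\rho^*(y)=e^{-by}\,\mathbb I(e^{-by}>v)
$$
also has integral $I$. The difference $\rho^*-\rho$ is first nonnegative and then nonpositive. Hence
$$
\alpha\le\int_0^\infty e^{-y}\rho^*(y)\,dy=p\{1-v^{1/(1-p)}\}.
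$$
Now let a fraction $p$ of patients die at time $v(1-p)/(1-pv)$, with the rest surviving beyond 1. This distribution has $I=(1-v)/b$, and its survival odds equal $b$ from that time onward. So $\rho=\rho^*$ almost everywhere, and equality holds.

For the third assertion, the clock of $ch$ is $cx(s)$. Since $F_c\le F$, the odds function of $ch$ at a point $x\le0$ is at least $o(x/c)$, which is at least $o(x)$. Its function $\rho$ is therefore no larger than that of $h$. ∎

**Lemma 4.** *For any two admissible curves with $k_1<k_2$,*
$$
(\alpha_1-\alpha_2)\,T(k_1/k_2)\le\kappa .
$$
*The supremum of the left side over all such pairs is $\kappa$.*

*Proof.* Taking $p=1/5$ and $v=0$ in (3) shows that $\kappa\ge1/15$. We may assume $\alpha_1>\alpha_2$, so that $u=\sqrt{k_1}>0$. Define
$$
G(\zeta)=(\alpha_1-1+\zeta^2)\,\frac{1-u\zeta}{1+u\zeta},\qquad\sqrt{1-\alpha_1}\le\zeta\le\min(1,1/u).
$$
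Let $\zeta_2=\min(1,k_2^{-1/2})$. By Lemma 3, $\alpha_2\ge1-\zeta_2^2$. Thus $\zeta_2$ lies in the domain of $G$, and the quantity to be bounded is at most $G(\zeta_2)$. The maximum of $G$ is positive. It is therefore attained either at $\zeta=1$ with $u<1$, or at an interior critical point.

In the first case, the maximum is $\alpha_1T(k_1)$. Since $0<p_1\le k_1<1$, the second part of Lemma 3 bounds it by $\kappa$.

In the second case, put $r=u\zeta\in(0,1)$. The critical point equation is $\alpha_1-1+\zeta^2=\zeta^2(1-r^2)/r$. Together with $1-\alpha_1\ge e^{-k_1}$ and $k_1=r^2/\zeta^2$, it gives
$$
G=\frac{\zeta^2(1-r)^2}r,\qquad k_1e^{-k_1}\le r^2\Big(1+r-\frac1r\Big).\tag{A9}
$$
Suppose that $G>1/15$. Since $\zeta\le1$, the first relation forces $r<7/9$. The right side of the second relation must be positive, which forces $r>3/5$. It follows that
$$
r^2\le k_1=\frac{r(1-r)^2}G<15\cdot\frac35\cdot\frac4{25}=1.44 .
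$$
The function $ke^{-k}$ is unimodal, and $r^2<49/81<\log2$. Hence
$$
k_1e^{-k_1}\ge\min\big(r^2e^{-r^2},\ 1.44e^{-1.44}\big)>r^2/2,
$$
where we used $1.44e^{-1.44}>0.34>49/162$. But $r<7/9$ implies $1+r-1/r<31/63<1/2$, contradicting (A9). Thus $G\le1/15\le\kappa$.

Finally, let the second distribution be $D\equiv1$, for which $k_2=1$ and $\alpha_2=0$. Letting the first range over the equality cases of Lemma 3 with $k_1<1$ gives the supremum (3). ∎

### A.5 Proof of Theorem 3

Exchanging the arms leaves $\log\Theta/\log\theta$ unchanged, so assume $\theta<1$. By Theorem 2(a), the curve $c\,h_0(\cdot\mid Z)$ is admissible for every $c\in[\theta,1]$. It gives the control arm at $c=1$ and, by uniqueness, the treated arm at $c=\theta$.

Let $\alpha_c=\alpha\{c\,h_0(\cdot\mid Z)\}$ and $k_c=c\,h_0(1\mid Z)$. Let $E_c$ denote expectation weighted in proportion to $R_c(1\mid Z)$, and put
$$
\bar h_c=\frac{EF_c(1\mid Z)}{ER_c(1\mid Z)}.
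$$
The derivatives in (A8) are bounded by 1 in absolute value, so we may differentiate under the expectations:
$$
\frac{d\log\bar h_c}{d\log c}=1+E_c\alpha_c-\frac{E_c(k_c\alpha_c)}{E_ck_c}.\tag{A10}
$$
The right side is nonnegative because $0\le\alpha_c\le1$. It is at most $1+\kappa$ by (A2) and Lemma 4. Its average over $\log c\in[\log\theta,0]$ is $\log\Theta/\log\theta$, which proves the bounds.

If $h_0(s\mid Z)=W(Z)h_*(s)$, the third part of Lemma 3 shows that $\alpha_c$ is a nondecreasing function of $k_c$. Their covariance under $E_c$ is then nonnegative, and (A10) is at most 1.

The example in Remark 2 shows that the lower bound is sharp for each $\theta$. For the upper bound, take as control distributions two curves that come within $\epsilon$ of the supremum in Lemma 4. Choose the stratum probabilities so that equality holds in (A2) at $c=1$. For any $\theta<1$, Theorem 2(a) supplies treated distributions with constant ratio $\theta$. As $\theta\uparrow1$, the ratio $\log\Theta/\log\theta$ tends to the value of (A10) at $c=1$, which is at least $1+\kappa-\epsilon$.

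The numerical bounds on $\kappa$ are proved in Appendix A.6. ∎

### A.6 Numerical bounds on κ

Let $f(k)=kT(k)/(1+k)$ for $0<k<1$. Taking $v=0$ in (3) gives $\kappa\ge\max f$. With $u=\sqrt k$, the derivative of $f$ has the sign of $1-u-u^2-u^3$. Thus $f$ is unimodal, with its maximum at $u=0.543689\ldots$, that is, at $k=0.29559\ldots$. The maximum is $0.067442\ldots$, which proves the lower bound.

For the upper bound, put $k=p(1-pv)/(1-p)$ and $\alpha=p\{1-v^{1/(1-p)}\}$. Only $k<1$ matters, and $p\le k$. Direct calculation, followed by maximization over $v\ge0$ with the coefficient $p/(1+k)$ held fixed, gives
$$
\alpha-\frac k{1+k}=pv\left\{\frac p{1+k}-v^{p/(1-p)}\right\}\le\frac{p^3}{1+k}\left\{\frac{p(1-p)}{1+k}\right\}^{1/p-1}.
$$
Since $p(1-p)/(1+k)\le p(1-p)/(1+p)\le1/5$, we obtain
$$
\alpha T(k)\le f(k)\,\big(1+k^2\,5^{1-1/k}\big).
$$
The last factor increases with $k$. Bounding the two factors separately gives the following upper bounds.

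| Range of $k$ | $f(k)$ | $1+k^25^{1-1/k}$ | Product |
|---|---|---|---|
| $(0,\,1/3]$ | 0.06745 | 1.0045 | 0.06776 |
| $[1/3,\,2/5]$ | 0.06699 | 1.0144 | 0.06796 |
| $[2/5,\,1/2]$ | 0.06433 | 1.0500 | 0.06755 |

For $1/2\le k<1$, Lemma 3 gives $\alpha\le1-e^{-k}$, because the pair $(k,\alpha)$ is attained by a distribution. Both $(1-e^{-k})/k$ and $kT(k)$ decrease on this range. Hence $\alpha T(k)\le(1-e^{-1/2})T(1/2)<0.0676$. Altogether, $\kappa<0.068$. ∎

### A.7 Proof of Theorem 4(b) and (c)

**Part (b).** Here the subscripts 0 and 1 refer to the arms. Put $\vartheta=e^{b_+}\ge1$ and $u=\vartheta R_1-R_0$. Since $R_a'=1-h_aR_a$ and $h_1\le\vartheta h_0$,
$$
u'+h_1u=\vartheta-1-(h_1-h_0)R_0\ge(\vartheta-1)S_0\ge0 .
$$
By (A5), $u\ge0$, so $q\le e^{b_+}$. Exchanging the arms gives $q\ge e^{b_-}$. Equation (A1) expresses $\Theta/\theta$ as a ratio of two weighted means of $q$, and the claim follows.

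**Part (c).** Assume without loss of generality that $\theta_D<1$. Use the path of survival distributions from Appendix A.5 for $c\in[\theta_D,1]$, keeping $\xi=l_0(1\mid Z)$ fixed. Put $\varphi(c)=E_c\xi$, so that $\Theta/\theta=\varphi(\theta_D)/\varphi(1)$.

By (A7), $\xi R_c(1\mid Z)$ is dominated by the integrable function $E\{\mathcal L(1)\mid A=0,Z\}/\theta_D$. Therefore
$$
\frac{d\log\varphi(c)}{d\log c}=E_c\alpha_c-\frac{E_c(\xi\alpha_c)}{E_c\xi}\in[-1,1].
$$

Suppose that $\Gamma<\infty$. Consider two strata with $\xi_1<\xi_2$, and let $k_1$ and $k_2$ be their values of $k_c$. Then $\xi_1/\xi_2\ge k_1/(\Gamma k_2)$. We have $T(y)=\tanh(-\tfrac14\log y)$, and $\tanh$ is increasing on $\mathbb R$ and subadditive on $[0,\infty)$. Hence
$$
T(\xi_1/\xi_2)\le\max\{T(k_1/k_2),0\}+T(1/\Gamma).
$$
By (A2) and Lemma 4, the derivative is at most $\kappa+T(1/\Gamma)$. Averaging over $\log c\in[\beta_D,0]$ proves the bounds.

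For sharpness at $\Gamma=\infty$, take two strata with constant death hazards $\theta_D^a\lambda_j$. As $\lambda_1\to0$ and $\lambda_2\to\infty$, their values of $q$ tend to $1$ and $\theta_D$. By (A4), the rates $\xi_1$ and $\xi_2$ may be any sufficiently large constants. Let one stratum carry nearly all the probability under $E^*$, and increase the rate in the other until it carries nearly all of $E^*\xi$. By (A1), $\Theta/\theta$ approaches $\theta_D$ or $1/\theta_D$, according to which stratum plays which role. ∎
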